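# The sharp exponent 3/4 for elliptic optimal control with constraints on the control and on the gradient of the state

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed control of the Poisson equation on a smooth bounded domain in two or three dimensions, with pointwise bounds on both the control and the gradient of the state. We assume a Slater condition, an $L^2$ desired state, and control bounds and a source term of class $C^2$. With no hypothesis on the active sets, we prove that the optimal control lies in $H^\gamma$ and the optimal state in $H^{2+\gamma}$ for every $\gamma<3/4$. Conforming discretizations of sufficiently high degree converge with any prescribed order below $3/4$. The exponent is sharp in both dimensions. We give examples with a nonzero source in which the control is not in $H^{3/4}$, and piecewise polynomials of fixed degree on quasi-uniform partitions of the domain cannot approximate it better than $h^{3/4}$. In the disc this happens for an open set of data.

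## 1 Introduction

Bounds on the gradient of the state model limits on thermal or mechanical stress. Their Lagrange multipliers are measures, and the adjoint equation contains the divergence of such a measure. The optimality system goes back to Casas and Fernández [4], and Wollner [14] treated nonsmooth domains. The adjoint state lies in $W^{\gamma,1}$ for $\gamma<1$. Under control bounds, truncation and interpolation then put the control in $H^\gamma$ for $\gamma<1/2$.

The error analysis has stopped at the same exponent. Deckelnick, Günther and Hinze [6] obtained order $1/2$, up to a logarithm, for a mixed method with control bounds. Günther and Hinze [9] and Ortner and Wollner [12] treated an $L^r$ control cost, and [12] contains fractional regularity results. See [7] for a survey.

Porwal and Shakya [13] wrote the planar problem with both constraints as a fourth order variational inequality and discretized it with an enriched Morley element. Their estimate is expressed through an exponent $\gamma$ with $y^*\in H^{2+\gamma}$, and its order is below $1/2$. In one dimension and without control bounds, Brenner, Sung and Wollner [1, 2] proved higher regularity for suitable data, and [2] leaves the higher dimensional case open.

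Our purpose is to find the true value of $\gamma$ for the problem with both constraints. We consider

$$\text{minimize}\quad \frac12\int_\Omega (y-y_d)^2\,dx+\frac\beta2\int_\Omega u^2\,dx \tag{1.1}$$

subject to

$$-\Delta y=u+f\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma=\partial\Omega, \tag{1.2}$$

$$|\nabla y|\le1,\qquad u_a\le u\le u_b\quad\text{in }\Omega. \tag{1.3}$$

This is the general problem stated at the end of Section 4 of [13]. **Throughout the paper we assume:**

- $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded domain with $C^\infty$ boundary, not necessarily convex.
- $\beta>0$, $y_d\in L^2(\Omega)$, $f,u_a,u_b\in C^2(\bar\Omega)$, and $u_a<u_b$ on $\bar\Omega$.
- (Slater condition) Some control between $u_a$ and $u_b$ has a state with $\max_{\bar\Omega}|\nabla y|<1$.

We prove that the optimal control lies in $H^\gamma(\Omega)$ for all $\gamma<3/4$ (Corollary 2.3). Conforming spaces of approximation order $k$ give every convergence order below $3k/(4k+6)$ (Theorem 4.1). Theorem 5.2 shows that the limit $3/4$ cannot be improved in either result. The obstruction comes from the two constraints together: the multiplier concentrates on the boundary, and the control bound truncates the adjoint state outside a thin cusp.

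The proof constructs smooth admissible controls of nearly optimal cost. Obtaining regularity from a smoothing that respects the convex set is an idea of Brezis and Stampacchia [3], and the use of translations in fourth order inequalities goes back to Frehse [8]. Here the smoothing violates the gradient bound near $\Gamma$, and the main work is to remove this violation at small cost.

Section 2 reformulates the problem and states the regularity results. Section 3 introduces the discrete problem and the smoothing operators. Section 4 proves the main estimates, and Section 5 gives the examples.

## 2 The control problem

We first fix notation and reduce the regularity result to an approximation theorem.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$. The letters $c,C$ denote positive generic constants. Let $G$ be the inverse of the Dirichlet Laplacian $-\Delta$, and let $\mathcal Hz$ be the harmonic extension of $z|_\Gamma$. Then

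$$G\Delta z=\mathcal Hz-z. \tag{2.1}$$

Let $b(x)=\operatorname{dist}(x,\Gamma)$. Fix $b_0$ so small that the nearest point projection $\Pi$ onto $\Gamma$ is smooth within distance $3b_0$ of $\Gamma$. There we write $x=(s,b)$ with $s=\Pi x$, and $\nu=\nabla b$. In these coordinates

$$\Delta=\partial_b^2+(\Delta b)\partial_b+\mathcal L_b, \tag{2.2}$$

where $\mathcal L_b$ is a second order operator on $\Gamma$ with smooth coefficients. For $S\subset\Gamma$ put $S_r=\{s\in\Gamma:\operatorname{dist}(s,S)<r\}$.

We use the following bounds for the Green function and the Poisson kernel [5], where $j=1,2,3$:

$$|\nabla_x^jG(x,z)|\le \frac{C}{|x-z|^{n-2+j}}\min\Big\{1,\frac{b(z)}{|x-z|}\Big\},\qquad |\nabla_xP(x,s)|\le \frac C{|x-s|^{n}}. \tag{2.3}$$

Integration over dyadic shells gives, for $H>0$ and $D\ge0$,

$$\int_{b(z)\le H,\ |x-z|\ge D}|\nabla_xG(x,z)|\,dz\le \frac{CH^2}{H+D}. \tag{2.4}$$

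The maximum principle, Schauder estimates and interpolation give, for noninteger $m>1$,

$$\|\nabla\mathcal Hg\|_\infty\le C_m\|g\|_\infty^{1-1/m}\|g\|_{C^m(\Gamma)}^{1/m}. \tag{2.5}$$

If $g$ is supported in $S\subset\Gamma$ and $|\nabla^jg|\le L^{-j}$ for $j\le2$, with $L\le1$, then

$$|\nabla\mathcal Hg(x)|\le C\int_{S_L}\frac{ds}{(L+|x-s|)^n}\le\frac C{L+\operatorname{dist}(x,S)}. \tag{2.6}$$

This follows from (2.5) when $\operatorname{dist}(x,S)\le L$, and from (2.3) otherwise.

We take $V=u+f$ as the unknown and set

$$A=u_a+f,\qquad B=u_b+f,\qquad J(V)=\tfrac12\|GV-y_d\|^2+\tfrac\beta2\|V-f\|^2.$$

Call $V$ *admissible* if $A\le V\le B$ and $|\nabla GV|\le1$. By strong convexity there is a unique admissible minimizer $U=u^*+f$. Put $J^*=J(U)$ and $y^*=GU$. Then $y^*$ solves the fourth order variational inequality

$$\beta(\Delta y^*+f,\Delta(z-y^*))+(y^*-y_d,z-y^*)\ge0\qquad\forall z\in\mathcal K:=\{GV:V\text{ admissible}\},$$

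and consequently

$$\tfrac\beta2\|V-U\|^2\le J(V)-J^*\qquad\text{for admissible }V. \tag{2.7}$$

Since $G$ maps $L^2$ to $L^\infty$, the functional $J$ is Lipschitz for the $L^1$ norm on bounded subsets of $L^\infty$.

Mix the Slater point with $(A+B)/2$, and approximate the result in $L^p$, $p>n$, while staying strictly between the bounds. This gives $\hat V\in C^\infty(\bar\Omega)$ and $c_0>0$ with

$$A+c_0\le\hat V\le B-c_0,\qquad|\nabla G\hat V|\le1-c_0.$$

We measure excess cost and violation of the control bounds by the convex functional

$$R(V)=(J(V)-J^*)_++\|(A-V)_+\|_\infty+\|(V-B)_+\|_\infty.$$

**Lemma 2.1.** *Suppose $R(V)\le\rho\le c_0$ and $|\nabla GV|\le1+\rho$. Then $V'=V+(\rho/c_0)(\hat V-V)$ is admissible, and*

$$J^*\le J(V')\le J(V)+C\rho,\qquad\|V-U\|^2\le C\rho.$$

*Proof.* Each constraint is violated at $V'$ by at most $(1-\rho/c_0)\rho-\rho\le0$. Also $\|V'-V\|_\infty\le C\rho$. Now use the Lipschitz property of $J$ and (2.7). ∎

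The next theorem is proved in Section 4.

**Theorem 2.2.** *Let $\varepsilon>0$. For all sufficiently small $\tau>0$ there is an admissible $U_\tau\in C^\infty(\bar\Omega)$ with*

$$J(U_\tau)-J^*\le C\tau^{3/2-\varepsilon},\qquad \|U_\tau\|_{C^m(\bar\Omega)}\le C_m\tau^{-m}\quad(m\ge0).$$

*The constants do not depend on $\tau$.*

**Corollary 2.3.** *For every $\gamma<3/4$ we have $u^*\in H^\gamma(\Omega)$ and $y^*\in H^{2+\gamma}(\Omega)$.*

*Proof.* By (2.7), $\|U_\tau-U\|\le C\tau^{3/4-\varepsilon}$. For $0<\gamma<3/4$, interpolation between $L^2$ and $H^m$ gives

$$\|U_\tau-U_{\tau/2}\|_{H^\gamma}\le C\tau^{(3/4-\varepsilon)(1-\gamma/m)-\gamma}.$$

The exponent is positive for small $\varepsilon$ and large $m$. Summing over dyadic $\tau$ gives $U\in H^\gamma$, and elliptic regularity gives the claim for $y^*$. ∎

## 3 Finite element discretization and smoothing

We define the discrete problem and then the three constructions used to analyze it.

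Fix an integer $k\ge1$. Let $X_h\subset H^2(\Omega)\cap H_0^1(\Omega)$ be finite dimensional spaces such that

$$\inf_{z_h\in X_h}\|\Delta(z-z_h)\|_\infty\le Ch^k\|z\|_{C^{k+2}(\bar\Omega)}\qquad\forall z\in C^\infty(\bar\Omega),\ z|_\Gamma=0. \tag{3.1}$$

The discrete state and control are

$$y_h^*=\operatorname*{argmin}_{z_h\in\mathcal K\cap X_h}J(-\Delta z_h),\qquad u_h^*=-\Delta y_h^*-f. \tag{3.2}$$

One example is the image under $G$ of the piecewise polynomials of degree $k-1$ on a mesh of size $h$.

An explicit example is the weighted spline space $X_h=\varphi\,\mathbb S_h$ (compare [10]). Here $\varphi$ is a smooth defining function of $\Omega$, and $\mathbb S_h$ consists of the tensor product splines of degree $k+1$ on a grid of size $h$. To check (3.1), extend $z$ and note that $g=z/\varphi$ satisfies $\|g\|_{C^{k+1}}+\|\varphi\nabla^{k+2}g\|_\infty\le C\|z\|_{C^{k+2}}$. Take a local quasi-interpolant of $g$. Use the first bound on cells within $Ch$ of $\Gamma$, where $|\varphi|\le Ch$, and the second bound elsewhere.

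In the rest of this section and in Section 4 we fix $\delta\in(0,1/30)$ and put

$$\ell_0=\tau^{3/4},\qquad N=\tau^{-\delta},\qquad\kappa=N^{-3}.$$

The parameter $\tau$ is sufficiently small. Its upper threshold and all constants may depend on the data and on $\delta$. We write $X\lessapprox Y$ if $X\le C_\varepsilon\tau^{-\varepsilon}Y$ for every $\varepsilon>0$, and $X=O^*(Y)$ if $|X|\lessapprox Y$.

**The averaging operator $T_\ell$.** Let $\chi$ be a smooth cutoff equal to $1$ on $[0,b_0]$ and to $0$ beyond $2b_0$. For small $t\in\mathbb R^n$ put

$$\Phi_t(s,b)=\big(\Pi(s+\chi(b)t),\,b\big),$$

extended by the identity. This is a smooth family of diffeomorphisms of $\bar\Omega$ with $\Phi_0=\mathrm{id}$. Fix a smooth even probability density $\eta$ that is positive exactly on $\{|t|<2\}$, and define

$$T_\ell V=\int\eta(t)\,V\circ\Phi_{\ell t}\,dt.$$

Vector fields are averaged componentwise. For $b\le b_0$, a change to normal coordinates gives $T_\ell V(s,b)=\int_\Gamma\eta_\ell(s,s')V(s',b)\,ds'$. The kernel vanishes for $|s-s'|>4\ell$ and satisfies

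$$|\nabla_s^j\eta_\ell|\le C_j\ell^{1-n-j},\qquad \eta_\ell(s,s')\ge c\ell^{1-n}\ \text{ if }|s-s'|\le\ell. \tag{3.3}$$

**Lemma 3.1.** *Let $\ell\ge\tau$ be small and let $V$ range over a bounded subset of $L^\infty$. Then*

$$\|\nabla GT_\ell V-T_\ell\nabla GV\|_\infty\lessapprox\ell^2,\qquad R(T_\ell V)\le R(V)+O^*(\ell^2). \tag{3.4}$$

*Moreover,*

$$\int_\Omega\big(T_\ell(U^2)-(T_\ell U)^2\big)\,dx\lessapprox\ell^2. \tag{3.5}$$

*Proof.* Let $y=GV$ and $n<p<\infty$, so that $\|y\|_{W^{2,p}}\le C$. The chain rule gives

$$-\Delta(y\circ\Phi_t)=(V+t\cdot F+F_t)\circ\Phi_t,\qquad\|F\|_{L^p}\le C,\quad\|F_t\|_{L^p}\le C|t|^2,$$

with $F$ independent of $t$. Since $y\circ\Phi_t$ vanishes on $\Gamma$ and $\eta$ is even,

$$T_\ell y-GT_\ell V=\int\eta(t)\,G\big[\ell t\cdot(F\circ\Phi_{\ell t}-F)+F_{\ell t}\circ\Phi_{\ell t}\big]\,dt.$$

The difference $F\circ\Phi_t-F$ is $O(1)$ in $L^p$. A change of variables in the duality pairing shows that it is $O(|t|)$ in $W^{-1,p}$. Elliptic estimates and the Gagliardo–Nirenberg inequality therefore give

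$$\|G(F\circ\Phi_t-F)\|_{C^1}\le C|t|^{1-n/p}.$$

Hence $\|T_\ell y-GT_\ell V\|_{C^1}\le C\ell^{2-n/p}$. Since $y\in C^{1,1-n/p}$ and $\eta$ is even, Taylor expansion in $t$ also gives

$$\|T_\ell y-y\|_\infty+\|\nabla T_\ell y-T_\ell\nabla y\|_\infty\le C\ell^{2-n/p}.$$

As $p$ is arbitrary, this proves the first estimate, and also $\|GT_\ell V-GV\|_\infty\lessapprox\ell^2$.

For $\phi\in C^2$, both $T_\ell\phi-\phi$ and $T_\ell^*\phi-\phi$ are uniformly $O(\ell^2)$, where $T_\ell^*$ is the $L^2$ adjoint. The choices $\phi=A,B$ control the violation of the bounds. The choices $\phi=1,f$ give

$$J(T_\ell V)=J(V)-\frac\beta2\int_\Omega\big(T_\ell(V^2)-(T_\ell V)^2\big)\,dx+O^*(\ell^2).$$

The integrand is nonnegative, so (3.4) follows. For $V=U$, Lemma 2.1 gives $J^*-J(T_\ell U)\lessapprox\ell^2$, which proves (3.5). ∎

**The heat flow.** We smooth in the remaining directions with the Neumann heat equation. Its effect on the gradient constraint is governed by the boundary function

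$$g_V(s)=\int_0^{b_0}k_\tau(b)V(s,b)\,db,\qquad k_\tau(b)=\frac1{\tau^2}\int_0^{\tau^2}\frac{e^{-b^2/4t}}{\sqrt{\pi t}}\,dt.$$

Note that $\int_0^\infty k_\tau=1$ and $k_\tau(b)\le2\tau^{-1}e^{-b^2/4\tau^2}$. For $x\in\mathbb R^n$ define

$$\mathcal E(x)=\tau^2\inf_{a\in\mathbb R}\int_\Gamma\frac{|g_U(s)-a|}{(\ell_0+|x-s|)^n}\,ds.$$

Then

$$\mathcal E\le C\tau^{5/4},\qquad\mathcal E(x')\le(1+|x-x'|/\ell_0)^n\,\mathcal E(x). \tag{3.6}$$

In particular, $\mathcal E$ has Lipschitz constant at most $C\tau^{1/2}$.

**Lemma 3.2.** *There is a constant $M$ with the following property. Let $\tau^{3/2}\le\rho\le\tau^{5/4}$, and suppose that*

$$R(V)\le\rho,\qquad\|V-U\|_\infty\le\rho\,\tau^{-5/4},\qquad|\nabla GV|\le1-M\mathcal E+\rho. \tag{3.7}$$

*Then there is an admissible $U_\tau$ with $J(U_\tau)-J^*\lessapprox\rho$ and $\|U_\tau\|_{C^m}\le C_m\tau^{-m}$ for all $m$.*

*Proof.* Put $V_0=T_{\ell_0}V$. By (3.4) and (3.6) there is $\rho'$ with $\rho\le\rho'\lessapprox\rho$ such that

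$$R(V_0)\le\rho',\qquad|\nabla GV_0|\le\Psi:=1-c_1M\mathcal E+\rho'.$$

Here $c_1>0$ does not depend on $M$. Let $W(t)$ solve the heat equation with homogeneous Neumann condition and $W(0)=V_0$. The standard smoothing estimate (see [11]) gives $\|W(t)\|_{C^m}\le C_mt^{-m/2}$ for $t\le1$. Put $\Theta(t)=\int_0^tW$. Then $\Delta\Theta=W-V_0$, so (2.1) yields

$$GW=GV_0-\Theta+\mathcal H\Theta. \tag{3.8}$$

*The first two terms of (3.8).* The field $\zeta=\nabla(GV_0-\Theta)$ is continuous on $\bar\Omega\times[0,\tau^2]$ and satisfies $\partial_t\zeta=-\nabla W=\Delta\zeta$. On $\Gamma$, the field $\nabla GV_0$ is normal, while $\nabla\Theta$ is tangential and of size $O(\tau)$. Since $\Psi\ge1/2$, it follows that $|\zeta|\le\Psi+C\tau^2$ on the parabolic boundary. For $x_0\in\bar\Omega$, compare the subsolution $|\zeta|$ with the supersolution

$$\Psi(x_0)+C\tau^2+CM\tau^{1/2}\sqrt{|x-x_0|^2+2nt}.$$

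This gives

$$|\zeta(\cdot,\tau^2)|\le\Psi+C(1+M)\tau^{3/2}. \tag{3.9}$$

*The harmonic term.* For each $s$, let $W^\flat$ solve $\partial_tW^\flat=\partial_b^2W^\flat$ on $b>0$, with Neumann condition and initial value $V_0\mathbf 1_{\{b<b_0\}}$. We have $|\nabla_s^jW^\flat|\le C_j\ell_0^{-j}$ and $|\partial_bW^\flat|\le Ct^{-1/2}$. By (2.2),

$$|(\partial_t-\Delta)W^\flat|\le C(\ell_0^{-2}+t^{-1/2})\qquad\text{for }b<b_0.$$

Compare $\pm(W-W^\flat)$ on this collar with $Cb^2+C'(t\ell_0^{-2}+t^{1/2})$. This shows that $|W-W^\flat|\le C\tau^{1/2}$ on $\Gamma$ for $t\le\tau^2$. The $C^m(\Gamma)$ norm of this difference is $O(t^{-m/2})$, so (2.5) with large $m$ gives

$$\|\nabla\mathcal H(W-W^\flat)(t)\|_\infty\lessapprox\tau^{1/2}t^{-1/2}.$$

On $\Gamma$ we have $\int_0^{\tau^2}W^\flat\,dt=\tau^2T_{\ell_0}g_V$. By (2.6) and (3.3),

$$|\nabla\mathcal H[\eta_{\ell_0}(\cdot,s')](x)|\le C(\ell_0+|x-s'|)^{-n}.$$

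Since $\nabla\mathcal HT_{\ell_0}$ annihilates constants, we obtain

$$|\nabla\mathcal H\Theta(\tau^2)|\le C_1\mathcal E+C\tau^{5/4}\|V-U\|_\infty+O^*(\tau^{3/2}),$$

with $C_1$ independent of $M$. Choose $M=C_1/c_1$ and write $W=W(\tau^2)$. Then (3.8) and (3.9) give $|\nabla GW|\le1+O^*(\rho)$.

*The cost.* We have $\|W\|\le\|V_0\|$ and $\|\Theta\|_\infty\le C\tau^2$. By (3.8), $\|GW-GV_0\|_\infty\le C\tau^2$. Green's formula gives

$$(W-V_0,f)=(\Theta,\Delta f)+\int_\Gamma\Theta\,\partial_bf\,ds=O(\tau^2).$$

Hence $J(W)\le J(V_0)+C\tau^2$.

*The control bounds.* Let $A^\tau$ and $B^\tau$ be the Neumann heat flows of $A-\rho'$ and $B+\rho'$ at time $\tau^2$. Then $A^\tau\le W\le B^\tau$ and $B^\tau-A^\tau\ge\min(B-A)>0$. Choose a smooth $\tilde b\ge cb$ that equals $b$ near $\Gamma$ and has $|\nabla\tilde b|\le1$. The barrier $\rho'+C(t+\tau e^{2t/\tau^2-\tilde b/\tau})$ gives

$$|A^\tau-A|+|B^\tau-B|\le C(\rho'+\tau e^{-cb/\tau}).$$

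By mollification, choose $A\le\tilde A\le\tilde B\le B$, within $C\tau^2$ of $A$ and $B$ respectively and with $C^m$ norms $O(\tau^{-m})$. Put

$$\tilde W=\tilde A+(\tilde B-\tilde A)\frac{W-A^\tau}{B^\tau-A^\tau}.$$

Then $A\le\tilde W\le B$ and $\|\tilde W\|_{C^m}\le C_m\tau^{-m}$. Also $|\tilde W-W|\le C(\rho'+\tau e^{-cb/\tau})$, so (2.4) gives

$$\|\nabla G(\tilde W-W)\|_\infty+\|\tilde W-W\|_{L^1}\le C\rho'.$$

Lemma 2.1 applied to $\tilde W$ produces $U_\tau$. ∎

**The boundary correctors.** It remains to create the margin $M\mathcal E$ in (3.7). Mixing with $\hat V$ would cost about $\tau^{5/4}$, which is too much, so we create the margin locally. Let

$$\Gamma^\pm=\{s\in\Gamma:\pm\partial_by^*(s)\ge1/2\}.$$

We work with $\Gamma^+$. The substitution $(U,A,B,f,y_d)\mapsto(-U,-B,-A,-f,-y_d)$ gives the same statements for $\Gamma^-$. Put

$$w=1-\partial_by^*\ge0,\qquad d=U-A\ge0,\qquad e_0(s)=-(A+\Delta b)(s,0).$$

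For $s\in\Gamma$ and $r>0$, let $\psi$ be the probability density on $\Gamma$ proportional to

$$\exp\Big(-\sqrt{1+|s'-s|^2/(\Lambda r)^2}\Big).$$

The constant $\Lambda\geq1$ is fixed in the next lemma. The *mean of $F$ at $(s,r)$* is $\bar F(b)=\int_\Gamma\psi(s')F(s',b)\,ds'$.

**Lemma 3.3.** *For a suitable $\Lambda$, all $s\in\Gamma$, all small $r$ and all $0\le a\le r$, the means at $(s,r)$ satisfy*

$$\int_0^a\bar d\le2\big(\bar w(a)+r\,e_0(s)_+\big)+Cr^2, \tag{3.10}$$

$$r\,e_0(s)\le2\Big(\bar w(a)+\int_a^{2r}\bar d\Big)+Cr^2. \tag{3.11}$$

*Proof.* The function $Y=b-y^*=\int_0^bw$ is nonnegative and satisfies $\Delta Y=d+A+\Delta b$. By (2.2),

$$\partial_bw=d+A+\Delta b-w\Delta b-\mathcal L_bY.$$

Integrate against $\psi$. For $\Lambda r\le1$ we have $|\mathcal L_b^*\psi|\le C(\Lambda r)^{-2}\psi$ and $\int\psi|s'-s|\,ds'\le C\Lambda r$, with $C$ independent of $\Lambda$. Write $e_0=e_0(s)$ and $m(t)=\max_{[0,t]}\bar w$. We obtain

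$$\bar w'=\bar d-e_0+\phi,\qquad\int_0^t|\phi|\le C\Lambda r^2+C(r+\Lambda^{-2})\,m(t)\quad(t\le2r).$$

Fix $\Lambda$ large and take $r$ small, so that the last coefficient is at most $1/4$.

Let $X_1=\bar w(a)+r(e_0)_++Cr^2$. For $b\le a$, integration over $(b,a)$ gives

$$\bar w(b)+\int_b^a\bar d\le X_1+\tfrac14m(a).$$

Hence $m(a)\le\frac43X_1$, and $b=0$ gives (3.10).

For (3.11) we may assume $e_0>0$. Let $X_2=\bar w(a)+\int_a^{2r}\bar d+Cr^2$. Integrating from $a$ in either direction gives $m(2r)\le X_2+re_0+\frac14m(2r)$. Therefore

$$0\le\bar w(2r)\le X_2-re_0+\tfrac14m(2r)\le\tfrac43X_2-\tfrac23re_0,$$

which is (3.11). ∎

We say that $s$ has *reserve $\sigma$ for $(r,H)$* if the means at $(s,r)$ satisfy

$$\bar w(a)+\int_{\min(a,H)}^H\bar d\ge\sigma\qquad\text{for all }a\in[0,r].$$

Thus at each depth either the gradient constraint has room, or the control can be lowered further inside.

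**Lemma 3.4.** *Let $\ell_0\le r\le\tau^{1/3}$, $0<H\le2r$, $0<\sigma\le r$ and $L=Nr$. Suppose that every point of a nonempty set $S\subset\Gamma^+$ has reserve $\sigma$ for $(r,H)$. Then there is $V$ with $\|V\|_\infty\le C$ and*

$$R(V)\lessapprox L^2+\kappa\sigma|S_L|, \tag{3.12}$$

*such that, with $D=\operatorname{dist}(x,S)$,*

$$|\nabla GV(x)|\le1-\kappa\sigma\mathbf 1_{\{D\le r\}}+\frac{C\kappa\sigma H}{L+D}+O^*(L^2). \tag{3.13}$$

*Proof.* Choose a maximal $L/8$-separated set $\{s_i\}\subset S$. Choose cutoffs $0\le\phi_i\le1$ on $\Gamma$ with $|\nabla^j\phi_i|\le CL^{-j}$, equal to $1$ within $L/4$ of $s_i$ and supported within $L/2$ of $s_i$. Their supports have bounded overlap.

Let $F$ be $w$ or $d$, and let $\bar F_i$ be its mean at $(s_i,r)$. By (3.3) and the exponential decay of $\psi$, we have $\bar F_i(b)\le CN^{n-1}T_LF(s,b)+Ce^{-cN}$ for $s\in\operatorname{supp}\phi_i$. Since $\kappa=N^{-3}$, for small $\tau$ and $b\le b_0$ this gives

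$$\kappa\sum_i\phi_i(s)\bar F_i(b)\le T_LF(s,b)+L^2. \tag{3.14}$$

Put $z_i=\bar d_i\mathbf 1_{(a_i,H)}$, with $a_i\in[0,H]$ chosen so that

$$\int_b^\infty z_i=\min\Big\{\sigma,\int_{\min(b,H)}^H\bar d_i\Big\}\qquad(b\ge0).$$

Define

$$Z=\kappa\sum_i\phi_i(s)z_i(b),\qquad V=T_LU-Z.$$

By (3.14), $0\le Z\le T_Ld+L^2$, so $A-CL^2\le V\le B+CL^2$. Also $\|Z\|_{L^1}\le C\kappa\sigma|S_L|$. Together with (3.4), this proves (3.12).

To compute $\nabla GZ$, set

$$\Xi=\kappa\sum_i\phi_i(s)\int_b^\infty(b'-b)z_i(b')\,db',\qquad I=-\partial_b\Xi.$$

The function $\Xi$ is supported in $\{b\le H,\ D\le L\}$, and

$$\partial_b^2\Xi=Z,\qquad0\le I\le C\kappa\sigma,\qquad|\nabla_s^j\Xi|\le C\kappa\sigma HL^{-j}.$$

By (2.2), $|Z-\Delta\Xi|\le C\kappa\sigma/L$. By (2.1), $GZ=\mathcal H\Xi-\Xi+G(Z-\Delta\Xi)$. Applying (2.6) to the first term and (2.4) to the last, we find

$$|\nabla GZ-I\nu|\le\frac{C\kappa\sigma H}{L+D}.$$

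In view of (3.4), it remains to estimate $|T_L\nabla y^*-I\nu|$. Where $D>L$, we have $I=0$ and this length is at most $1$.

Let $D\le L$. Recall that $y^*\in C^{1,1-\varepsilon}$ for all $\varepsilon\in(0,1)$. So within distance $CL$ of $S$ we have $1-w\ge1/3$, and $\nabla y^*$ equals $(1-w)\nu$ plus a tangential vector of size $O^*(L)$. The normal $\nu$ varies by $O(L)$ over the averaging region of $T_L$. Hence the component of $T_L\nabla y^*-I\nu$ along $\nu$ is $1-T_Lw-I+O^*(L^2)\ge1/4$, and the orthogonal component is $O^*(L)$. Thus

$$|T_L\nabla y^*-I\nu|=1-T_Lw-I+O^*(L^2).$$

Both $T_Lw$ and $I$ are nonnegative. If $D\le r$, then $b\le r$ and $\phi_i(s)=1$ for some $i$. In that case (3.14) and the reserve at $s_i$ give $T_Lw+I\ge\kappa\sigma-L^2$. This proves (3.13). ∎

## 4 Error estimates

We now combine the correctors to prove Theorem 2.2, and then deduce the discretization error.

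*Proof of Theorem 2.2.* We construct $V$ satisfying (3.7) with $\rho=N^7\tau^{3/2}$. Since $\delta$ is arbitrarily small, Lemma 3.2 then gives the theorem.

*Step 1: decomposition of $\mathcal E$.* Let $\ell$ range over $\ell_0,2\ell_0,4\ell_0,\dots$. Let $\omega_\ell(s)$ be the infimum, over constants $a$, of the average of $|g_U-a|$ on $\{s'\in\Gamma:|s'-s|<\ell\}$. Then $\omega_\ell\le\|U\|_\infty$.

Let $s$ be a boundary point nearest to $x$. Split the integral defining $\mathcal E$ into dyadic rings about $s$, and telescope the averages of $g_U$. This gives

$$\mathcal E(x)\le C\tau^2\sum_{\ell\ge b(x)}\frac{\omega_\ell(s)}\ell.$$

The terms with $\ell\ge\tau^{1/2}$ sum to $O(\tau^{3/2})$. The other terms with $\omega_\ell(s)\le2N\ell\tau^{-1/2}$ sum to $O^*(N\tau^{3/2})$. For the rest, consider the $O(|\log\tau|^2)$ pairs $(\ell,\lambda)$ with $\lambda\in2^{\mathbb Z}$ and

$$N\ell\tau^{-1/2}\le\lambda\le\|U\|_\infty. \tag{4.1}$$

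For each pair and each sign put

$$S=\{s\in\Gamma^\pm:\omega_\ell(s)\ge\lambda\},\qquad\alpha=C_2\tau^2\lambda/\ell.$$

If $C_2$ is large enough, then

$$M\mathcal E(x)\le\sum_{\pm,\ell,\lambda}\alpha\,\mathbf 1_{\{\operatorname{dist}(x,S)\le\ell\}}+O^*(N\tau^{3/2}), \tag{4.2}$$

except possibly when $b(x)<\tau^{1/2}$ and $s\notin\Gamma^+\cup\Gamma^-$. At these exceptional points $|\nabla y^*|\le2/3$.

Fix one set $S$, with sign $+$ by symmetry. Empty sets are omitted below. By (4.1),

$$\ell\le C\tau^{1/2}/N,\qquad\ell^2\le C\tau\lambda/N^2. \tag{4.3}$$

*Step 2: the size of $S$.* By (3.3) and Jensen's inequality,

$$\omega_\ell(s)^2\le C\int_0^{b_0}k_\tau(b)\big(T_\ell(U^2)-(T_\ell U)^2\big)(s,b)\,db.$$

So (3.5) gives $\int_\Gamma\omega_\ell^2\lessapprox\ell^2/\tau$, and likewise for $2\ell$. Since $\omega_{2\ell}\ge c\lambda$ on $S_\ell$, we get $|S_\ell|\lessapprox\ell^2/(\tau\lambda^2)$.

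For $r\ge\ell$, a covering argument gives $|S_r|\le C(r/\ell)^{n-1}|S_\ell|$. Because $n\le3$, it follows that $|S_r|\lessapprox r^2/(\tau\lambda^2)$. Taking the geometric mean with $|S_r|\le|\Gamma|$, we obtain

$$\lambda|S_r|\lessapprox r\tau^{-1/2}\qquad(r\ge\ell). \tag{4.4}$$

*Step 3: reserves.* Put $H_0=\tau|\log\tau|$. For $|s'-s|<\ell$ we have

$$g_U(s')-A(s,0)=\int_0^{H_0}k_\tau(b)\,d(s',b)\,db+O(\ell).$$

By (4.1), $\ell\le\lambda\tau^{1/2}$. Hence for $s\in S$ the mean at $(s,\ell)$ satisfies

$$\int_0^{H_0}\bar d\ge c_2\tau\lambda.$$

Split $S$ into

$$S'=\{s\in S:\ell\,e_0(s)\le c_2\tau\lambda/4\},\qquad S''=S\setminus S'.$$

By (3.10) and (4.3), the points of $S'$ have reserve $\sigma=c_2\tau\lambda/8$ for $(\ell,H_0)$.

If $\ell\le r\le\lambda\tau^{1/2}$, then $r^2\le CN^{-1}\tau\lambda r/\ell$. By (3.11), the points of $S''$ therefore have reserve $\sigma_r=c_2\tau\lambda r/(16\ell)$ for $(r,2r)$, for every such $r$.

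*Step 4: the corrector for $S'$.* Apply Lemma 3.4 to $S'$ with $(r,H)=(\ell,H_0)$. Give the resulting function the weight

$$\theta=\frac\alpha{\kappa\sigma}\le CN^3\frac\tau\ell.$$

After multiplication by $\theta$, the gain in (3.13) is $\alpha$ on $\{\operatorname{dist}(x,S')\le\ell\}$. By (4.3), (4.4) and $\ell\ge\tau^{3/4}$, the weighted error terms in (3.12) and (3.13) satisfy

$$\theta(N\ell)^2\le CN^5\tau^{3/2},\qquad\alpha|S_{N\ell}|\lessapprox N\tau^{3/2},\qquad\frac{\alpha H_0}{N\ell}\lessapprox\frac{\tau^3}{\ell^2}\le\tau^{3/2}.$$

*Step 5: the correctors for $S''$.* Here the term containing $H$ in (3.13) is not negligible. We absorb it with correctors at larger scales. Let $r=\ell,2\ell,\dots,r_1$, where $r_1$ is the last such number not exceeding $\lambda\tau^{1/2}$. Note that $(r/\ell)^\delta\le N$. For each $r$, apply Lemma 3.4 to $S''$ with $H=2r$, and use the weight

$$\theta_r=\frac{\alpha_r}{\kappa\sigma_r}\le CN^4\frac{\tau\ell}{r^2},\qquad\text{where }\alpha_r=2\alpha\Big(\frac\ell r\Big)^{1-\delta}.$$

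By (4.3) and (4.4),

$$\theta_r(Nr)^2\le CN^6\tau^{3/2},\qquad\alpha_r|S_{Nr}|\lessapprox N^2\tau^{3/2}.$$

Let $D=\operatorname{dist}(x,S'')$. The weighted terms containing $H$ add up to at most

$$C\alpha\ell^{1-\delta}\sum_r\frac{r^\delta}{Nr+\ell+D}\le CN^{-\delta}\alpha\Big(\frac\ell{\ell+D}\Big)^{1-\delta}\le\alpha\Big(\frac\ell{\ell+D}\Big)^{1-\delta}. \tag{4.5}$$

The first inequality follows by splitting the dyadic sum at $r=(\ell+D)/N$. The second holds for small $\tau$.

We compare (4.5) with the total gain $\sum_{r\ge D}\alpha_r$.

- If $D\le\ell$, the gain is at least $2\alpha$, so the net gain is at least $\alpha$.
- If $\ell<D\le r_1$, some $r$ lies in $[D,2D]$, and this $\alpha_r$ alone dominates (4.5).
- If $D>r_1$, then (4.5) is at most $CN\tau^2\lambda/r_1\le CN\tau^{3/2}$.

*Step 6: conclusion.* List all the correctors, for all signs and pairs, as $V_j$ with weights $\theta_j$. There are $O(|\log\tau|^3)$ of them, and $\sum\theta_j\lessapprox N^4\tau^{1/4}$. In particular $\sum\theta_j<1$ for small $\tau$. Put

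$$V=\Big(1-\sum_j\theta_j\Big)U+\sum_j\theta_jV_j.$$

Convexity and Steps 4 and 5 give $R(V)\lessapprox N^6\tau^{3/2}$, $\|V-U\|_\infty\lessapprox N^4\tau^{1/4}$, and

$$|\nabla GV|\le1-\sum_{\pm,\ell,\lambda}\alpha\,\mathbf 1_{\{\operatorname{dist}(x,S)\le\ell\}}+O^*(N^6\tau^{3/2}).$$

By (4.2), the last condition in (3.7) holds away from the exceptional points. At those points it holds because $|\nabla GV|\le2/3+C\|V-U\|_\infty$ and $\mathcal E\le C\tau^{5/4}$. ∎

**Theorem 4.1.** *Assume (3.1), and let $0<\gamma<\dfrac{3k}{4k+6}$. For small $h$, problem (3.2) has a unique solution, and*

$$\|y^*-y_h^*\|_{H^2(\Omega)}+\|u^*-u_h^*\|\le Ch^\gamma,\qquad0\le J(-\Delta y_h^*)-J^*\le Ch^{2\gamma}.$$

*Proof.* Choose $\tau=h^{2k/(2k+3)}$, so that $(h/\tau)^k=\tau^{3/2}$. Theorem 2.2 and Schauder estimates give $\|GU_\tau\|_{C^{k+2}}\le C\tau^{-k-\varepsilon}$. By (3.1) there is $z_h\in X_h$ with

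$$\|\Delta z_h+U_\tau\|_\infty\le C\tau^{3/2-\varepsilon}.$$

Hence $z_h$ violates the constraints, and exceeds the optimal cost, by at most $C\tau^{3/2-\varepsilon}$.

Applying (3.1) to $G\hat V$ gives, for small $h$, an element $\hat z_h\in X_h$ that satisfies all constraints with margin $c_0/2$. As in Lemma 2.1, a convex combination of $z_h$ and $\hat z_h$ lies in $\mathcal K\cap X_h$ and has cost at most $J^*+C\tau^{3/2-\varepsilon}$. So (3.2) is uniquely solvable, and the cost estimate follows for small $\varepsilon$. The other estimates follow from (2.7) and $H^2$ regularity. ∎

**Remark 4.2.** The exponent $3k/(4k+6)$ exceeds $1/2$ for $k\ge4$ and tends to $3/4$. We do not claim that it is sharp for fixed $k$. By Lemma 2.1, the norm estimates also hold for any approximate solution of (3.2) whose constraint violation and excess cost are $O(h^{2\gamma})$.

## 5 Examples

The following examples show that $3/4$ cannot be improved.

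**Example 5.1.** Let $\Omega$ be the unit ball, fix $\beta>0$, and put $r=|x|$. Define

$$y_0=\tfrac14(1-r^2)(1+x_1)\quad(n=2),\qquad y_0=\tfrac14(1-r^2)(2-x_3^2)\quad(n=3).$$

The *reference data* are $u_a=-1$, $u_b=1$, $f=1-\Delta y_0$ and $y_d=0$. We use the following perturbations of them.

- For $n=3$, replace $f$ by $1-a\Delta y_0$, with $a<1$ sufficiently close to $1$.
- For $n=2$, take any $(u_a,u_b,f,y_d)$ that is sufficiently close to the reference data in $C^2\times C^2\times C^2\times L^2$ and satisfies $\|\nabla GA\|_\infty<1$. This is an open set, and it contains the polynomial data with $f=1-a\Delta y_0$ for $a<1$ close to $1$.

In both cases $V=A$ satisfies the Slater condition.

Call a family of partitions of $\Omega$ *quasi-uniform* if each cell has diameter at most $h$ and contains a ball of radius $c_*h$, with $c_*>0$ fixed.

**Theorem 5.2.** *In Example 5.1, the optimal control has no continuous extension to $\bar\Omega$, and $u^*\notin H^{3/4}(\Omega)$. For every quasi-uniform family of partitions and every fixed degree, there is $c>0$ such that*

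$$\|u^*-u_h\|\ge ch^{3/4}$$

*for all small $h$ and all piecewise polynomials $u_h$ of that degree.*

*Proof.* The triangle inequality gives

$$1-|\nabla y_0|\ge\begin{cases}1-\frac14(1+r)^2+\frac12r(r-x_1),&n=2,\\[2pt](1-r)(1-|x_3|)+\frac12rx_3^2,&n=3.\end{cases}$$

So $|\nabla y_0|$ attains its maximum $1$ only at $(1,0)$ if $n=2$, and only on the equator if $n=3$. At these points $\partial_b|\nabla y_0|$ equals $-2$ and $-1$, respectively. On $\Gamma$, $|\nabla y_0|=\partial_by_0$ equals $(1+x_1)/2$ and $1-x_3^2/2$, respectively.

Let $\phi_0>0$ be small, and let the data be within $\phi_0^2$ of the reference data. The constants in Steps 1–3 do not depend on $\phi_0$.

*Step 1: a relaxed problem.* For $n=3$ let $E$ be the equator. For $n=2$ let $E=\{(\cos\phi,\sin\phi)\}$, with $|\phi|\le\phi_0$ to be chosen. Let $p$ be the average of $P(\cdot,\xi)$ over $\xi\in E$, and put $\varrho(z)=\operatorname{dist}(z,E)$. The explicit Poisson kernel shows that $p$ is comparable to $b/\varrho^2$.

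Let $V$ minimize $J$ subject to $A\le V\le B$ and $\int_\Omega pV\le1$. This relaxes (1.3), because $\int pV$ is the average of $\partial_bGV$ over $E$. Since $\int pA<1$, there is a multiplier $\mu\ge0$ with $\mu(\int pV-1)=0$ and

$$V-f=\max\{u_a,\min\{u_b,q-\mu p\}\},\qquad q=\beta^{-1}G(y_d-GV).$$

The function $q$ is bounded in $C^{0,1/2}(\bar\Omega)$ and vanishes on $\Gamma$. Put $d=V-A$ and $\vartheta=1/(1+\mu)$. For $c$ small, both $|q|$ and $\mu p$ are at most $1/4$ where $b\le c\vartheta\varrho^2$. Hence

$$d\ge1/4\qquad\text{where }b\le c\vartheta\varrho^2. \tag{5.1}$$

It follows that

$$c\vartheta^2\le\int pd\le1-\int pA\le C\phi_0^2.$$

Thus $\mu\ge1$ for small $\phi_0$, and the constraint is active. For $n=3$, uniqueness makes $V$ axisymmetric and even in $x_3$. So in both dimensions $\partial_bGV=1$ on $E$. The projection formula also gives

$$d=0\qquad\text{where }b\ge C\vartheta\varrho^2. \tag{5.2}$$

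*Step 2: expansion at a point $\xi\in E$.* By (5.2), $d$ is supported in $\{b\le C\vartheta|s-\xi|^2\}$. Therefore

$$\int_{|z-\xi|\le t}\frac{b(z)\,d(z)}{|z-\xi|^{n-1+j}}\,dz\le C\vartheta^2t^{4-j}\qquad(j=1,2,3). \tag{5.3}$$

By (2.3), the affine field

$$Q(x)=\int_\Omega\big[\nabla_xG(\xi,z)+\nabla_x^2G(\xi,z)(x-\xi)\big]d(z)\,dz$$

has coefficients of size $O(\vartheta^2)$. We claim that

$$|\nabla Gd(x)-Q(x)|\le C\vartheta|x-\xi|^2. \tag{5.4}$$

Let $t=2|x-\xi|$. On $|z-\xi|>t$, use Taylor's formula, (2.3), and (5.3) with $j=3$. On $|z-\xi|\le t$, the support of $d$ lies in $\{b\le C\vartheta t^2\}$. There (2.4) bounds the contribution to $\nabla Gd(x)$, and (5.3) with $j=1,2$ bounds the contribution to $Q(x)$. This proves (5.4).

*Step 3: $V$ is admissible.* Put $F=|\nabla GA+Q|$, so that $F(\xi)=1$. The field $\nabla GA+Q$ is within $C\phi_0^2$ of $\nabla y_0$ in $C^2(\bar\Omega)$.

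Let $n=2$. The tangential derivative of $F$ at $\xi$ is $-\frac12\sin\phi+O(\phi_0^2)$, so it has opposite signs at $\phi=\pm\phi_0$. It is also continuous in $\phi$. Indeed, $p$ depends continuously on $\phi$ in $L^1$. Mixing with $A$ and using strong convexity shows that $V$ depends continuously on $\phi$ in $L^2$. Finally, (5.3) controls the integrals defining $Q$ uniformly near $\xi$.

Choose $\phi$ so that this derivative vanishes. In a fixed neighbourhood of $(1,0)$ we have $\partial_bF\le-c$, and the second derivative of $F$ along $\Gamma$ is at most $-c$. Outside this neighbourhood $F\le1-c$. Hence

$$F(x)\le1-c|x-\xi|^2\qquad\text{on }\bar\Omega.$$

For $n=3$, $F$ is even in $x_3$, so its derivative along the meridian vanishes at $\xi$. The same argument gives this inequality on the meridian half-disc through $\xi$, and these half-discs cover $\bar\Omega$.

Since $\vartheta\le C\phi_0$, (5.4) now gives $|\nabla GV|\le1$ for small $\phi_0$. So $V$ is admissible, and therefore $V=U$ and $d=u^*-u_a$.

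*Step 4: consequences.* Now fix the data, and let constants depend on $\vartheta$. By (5.1) and (5.2), $d$ has no limit at the points of $E$.

Let $\Sigma$ be the region in (5.1). Each $x\in\Sigma$ near $E$ lies within $C\varrho(x)^2$ of a ball of radius $\varrho(x)^2$ on which $d=0$. For a small $\varrho_0>0$ this gives

$$\iint_{\Omega\times\Omega}\frac{|d(x)-d(z)|^2}{|x-z|^{n+3/2}}\,dz\,dx\ge c\int_{\Sigma\cap\{\varrho<\varrho_0\}}\varrho^{-3}\,dx\ge c\int_0^{\varrho_0/2}\frac{dt}t=\infty.$$

Thus $u^*\notin H^{3/4}(\Omega)$.

Finally, let $\Omega_h=\{\varrho\le c_3h^{1/2}\}$ with $c_3$ small. Every cell $T$ that meets $\Omega_h$ contains a ball $T_0$ of radius $c_*h/2$ on which $b\ge c_*h/2$. By (5.2), $d=0$ on $T_0$. For any polynomial $z$ of the given degree, equivalence of norms gives

$$\|z\|_{L^2(T)}\le C\|z\|_{L^2(T_0)}\le C\|d-z\|_{L^2(T)}.$$

Hence $\|d\|_{L^2(T)}\le C\|d-z\|_{L^2(T)}$. By (5.1), $\|d\|_{L^2(\Omega_h)}^2\ge ch^{3/2}$. Summing over these cells shows that $d$ has distance at least $ch^{3/4}$ from the piecewise polynomials. Since $u_a$ is within $Ch$ of a piecewise constant function, the same holds for $u^*$. ∎

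**Remark 5.3.** The examples use a nonzero source term. For $f=0$ on a convex domain, Corollary 2.3 and Theorem 4.1 apply, but we make no claim of sharpness. Our control bounds are of class $C^2$, whereas [13] allows Lipschitz bounds.
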